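# Which switching signals produce the Lavrentiev phenomenon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Lagrangian switch in time among finitely many autonomous ones, its *phases*, along a Borel signal. We determine the signals for which the Lavrentiev phenomenon is possible. Call a time *blocking* if the switching times accumulate at it from both sides, or if it is a prescribed endpoint at which they accumulate. If no time is blocking, there is no gap for any nonnegative Borel phases that are bounded on bounded sets, in any dimension and under state constraints. If some time is blocking, the phenomenon occurs for suitable scalar phases that are smooth, strictly convex and superlinear in the velocity. Prescribing the growth changes the answer. For the switching times $\exp(-\beta^k)$ in $[0,1]$, with $\beta>1$ and the initial point prescribed, phases that are bounded on bounded sets and bounded below by $|v|^p$, $p>1$, can produce the phenomenon if and only if $\beta\le p/(p-1)$.

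*MSC:* 49J45, 49N60.
*Keywords:* Lavrentiev phenomenon, switching Lagrangian, reparametrization, state constraint.

## 1. Introduction

We study the functional
$$F(y)=\int_a^b\Lambda(s,y(s),y'(s))\,ds$$
on absolutely continuous arcs, with prescribed values at none, one or both of the endpoints. The Lavrentiev phenomenon occurs when the infimum of $F$ increases upon restriction to Lipschitz arcs. It may occur for polynomial Lagrangians, as shown by Manià [10] and Ball and Mizel [2]. It does not occur for nonnegative autonomous Lagrangians that are bounded on bounded sets: this is due to Alberti and Serra Cassano [1] for one endpoint and to Mariconda [11] for two (see [6] for the history).

Non-occurrence results for nonautonomous problems usually compare the values of $\Lambda$ at nearby times. Condition (S⁺) of [3] (see also [12]) allows jumps in time, provided that they are bounded along arcs of finite energy. The balance condition of Borowski, Bousquet, Chlebicka, Lledos and Miasojedow [4] allows measurable dependence on time in scalar convex problems, provided that nearby values are comparable in a suitable range.

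Theorem 5.7 of Bettiol, De Marco and Mariconda [3] is of a different nature. There the interval is divided into finitely many pieces, and the Lagrangians on different pieces need not be related at all. This suggests a question that we have not found in the literature: **which subdivisions, besides the finite ones, have this property?** To make it precise, consider
$$\Lambda(s,y,v)=L_{\sigma(s)}(y,v),\qquad \sigma:[a,b]\to\{1,\dots,m\}\ \text{Borel}.\tag{1.1}$$
For which signals $\sigma$ is there no gap, whatever the locally bounded phases $L_1,\dots,L_m\ge0$? In two independent variables, Zhikov's checkerboard [13] shows that two phases on four cells can already produce a gap.

Our main result, Theorem 5.1, answers the question for every Borel signal and every choice of prescribed endpoints. The answer depends only on the order structure of the switching set. A gap is possible exactly when the switching times accumulate from both sides at some time, or accumulate at a prescribed endpoint. In that case it occurs for smooth phases, depending on the signal, that satisfy Tonelli's conditions. Theorem 5.3 shows that the rate of accumulation matters once the phases are required to dominate $|v|^p$. For switching times that decrease at least geometrically to a prescribed initial time, it gives an exact, doubly exponential threshold.

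The mechanism is the following. A Lipschitz arc falls slightly behind a singular one. If the singular time is adjacent to an interval without switches, the delay can be recovered there at small cost. Otherwise suitable phases amplify the delay until it is of order one.

The slowing down and catching up in Section 3 follow [1,5,11], and the new point there is the gluing across infinitely many pieces. Section 4 contains the two constructions that amplify delays. They are turned into smooth Lagrangians by convex penalties whose thresholds tend to infinity, a device used by Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7] and by Gratwick [9]; see also Davie [8]. A speed constraint that makes a delay irrecoverable already appears in an example of Alberti reported in [11]. Section 5 draws the conclusions.

## 2. Notation and assumptions

### 2.1. Notation

We write $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$, $B_r$ for the closed ball of radius $r$ about the origin, and $F_J$ for the energy on an interval $J$. Throughout:

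- $\Lambda:[a,b]\times\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is Borel;
- $\Delta\subseteq\mathbb R^n$ is any set and $\mathcal V\subseteq\mathbb R^n$ is a cone;
- an absolutely continuous arc $y$ is *admissible* if $y([a,b])\subseteq\Delta$ and $y'\in\mathcal V$ a.e.;
- $\Gamma\subseteq\{a,b\}$ is the set of *prescribed* endpoints, and the other endpoints are *free*.

**Definition 2.1.** Let $y$ be admissible with $F(y)<+\infty$. There is *no gap at $y$* if there are admissible Lipschitz arcs $y_k$ such that
$$y_k=y\text{ on }\Gamma,\qquad y_k([a,b])\subseteq y([a,b]),\qquad y_k\to y\text{ in }W^{1,1},\qquad \limsup_kF(y_k)\le F(y).$$
The *Lavrentiev phenomenon occurs* if, for some values prescribed on $\Gamma$, the infimum of $F$ over admissible Lipschitz arcs exceeds that over all admissible arcs.

### 2.2. Switching sets and blocking times

**Definition 2.2.** The *switching set* $S(\sigma)$ of a signal $\sigma$ consists of the times $t\in[a,b]$ that have no neighbourhood in $[a,b]$ on which $\sigma$ is a.e. constant.

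This set is closed. After a change on a null set, which does not affect $F$, the signal is constant on each component of its complement.

**Definition 2.3.** Let $S\subseteq[a,b]$ be closed. A time $t\in[a,b]$ is *blocking* for $(S,\Gamma)$ if both of the following hold:

- $t$ is a limit of points of $S$ smaller than $t$, or $t=a\in\Gamma$;
- $t$ is a limit of points of $S$ larger than $t$, or $t=b\in\Gamma$.

**Definition 2.4.** A *Tonelli phase* is a nonnegative function $L\in C^\infty(\mathbb R\times\mathbb R)$ such that $L_{vv}>0$ and $L(y,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly in $y$.

## 3. Non-occurrence of the gap along infinite subdivisions

### 3.1. Assumptions and statement

In this section $\Lambda$ need not have the form (1.1). Fix a closed set $S\subseteq[a,b]$. We make one global assumption.

**(B)** For each compact $K\subseteq\Delta$ there are $r,M>0$ such that $\Lambda\le M$ on $[a,b]\times K\times(B_r\cap\mathcal V)$.

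We make two assumptions on each component $J$ of $(a,b)\setminus S$, with no uniformity in $J$. The first is implied by Condition (S⁺) of [3] on $\overline J$, up to taking Borel versions of its data.

**(S$_J$)** For each compact $K\subseteq\Delta$ there are $\gamma,\varepsilon_*>0$, Borel functions $h(s,y,v)$ and $g(y,v)$ with values in $[0,+\infty)$, and a function $\eta$ of bounded variation on $J$, with the following properties. Along each admissible arc of finite energy, $h$ is integrable on $J$ and $g$ is essentially bounded on $J$. For a.e. $s\in J$, all $s'\in J$ with $|s'-s|\le\varepsilon_*$, and all $(y,v)\in K\times\mathcal V$,
$$\Lambda(s',y,v)\le\Lambda(s,y,v)+|s'-s|^\gamma h(s,y,v)+|\eta(s')-\eta(s)|\,g(y,v).$$

**(R$_J$)** For a.e. $s\in J$ and all $(y,v)\in\Delta\times\mathcal V$ with $\Lambda(s,y,v)<+\infty$, one has $\Lambda(s,y,\lambda v)<+\infty$ for all $\lambda>1$ close enough to $1$.

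**Theorem 3.1.** *Assume (B), and assume (S$_J$) and (R$_J$) on every component $J$. If $(S,\Gamma)$ has no blocking time, there is no gap at any admissible arc of finite energy.*

**Remark 3.2.** Condition (R$_J$) follows from the openness requirement in [3, Definition 5.5] for any admissible topology. We use neither radial convexity nor boundedness on well-inside sets. On the other hand, (B) asks for a bound on a ball rather than on the finite part of a set enclosing the origin. Thus Theorem 3.1 does not contain every extended valued case of [3, Theorem 5.7].

Uniformity in time cannot be dropped from (B). Let $t_k\uparrow t_*\in(a,b)$ and $J_k=(t_k,t_{k+1})$, and choose $w_k\to+\infty$ with $\sum w_k|J_k|<\infty$. Put $\Lambda=|v-w_k|^2/|J_k|$ on $J_k$ and $\Lambda=0$ elsewhere. No time is blocking and some arc has zero energy, but every Lipschitz arc has infinite energy.

### 3.2. Borrowing time from a neighbouring interval

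**Lemma 3.3.** *Let $y$ be admissible. Let $\varphi_k$ be absolutely continuous bijections of $[a,b]$ whose derivatives are bounded below by a positive constant, with $\|\varphi_k'-1\|_1\to0$. Then the arcs $y_k=y\circ\varphi_k^{-1}$ are admissible and converge to $y$ in $W^{1,1}$. Moreover $y_k'\circ\varphi_k=y'/\varphi_k'$ a.e., and for every interval $J$,*
$$F_{\varphi_k(J)}(y_k)=\int_J\Lambda\Big(\varphi_k(s),y(s),\frac{y'(s)}{\varphi_k'(s)}\Big)\varphi_k'(s)\,ds.\tag{3.1}$$

*Proof.* The inverse $\psi_k$ of $\varphi_k$ is increasing and Lipschitz. The chain rule and a change of variables give everything except the convergence. We have $\|\psi_k'-1\|_1=\|\varphi_k'-1\|_1\to0$. Hence the isometries $f\mapsto(f\circ\psi_k)\psi_k'$ of $L^1$ converge to the identity on continuous functions, and by density on all of $L^1$. Take $f=y'$. ∎

Assume now the hypotheses of Theorem 3.1. Fix an admissible $y$ with $F(y)<+\infty$, put $K=y([a,b])$, and take $r,M$ from (B). Call $[c,d]$ *$\varepsilon$-good* if there is a Lipschitz arc $z:[c,d]\to K$ with $z'\in\mathcal V$ a.e. and
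$$z(c)=y(c),\qquad z(d)=y(d),\qquad \|z'-y'\|_{L^1(c,d)}\le\varepsilon,\qquad F_{[c,d]}(z)\le F_{[c,d]}(y)+\varepsilon.$$
Call it *good* if it is $\varepsilon$-good for every $\varepsilon>0$. Errors add under concatenation.

**Lemma 3.4.** *Let $a\le t<d\le b$ with $(t,d)\cap S=\emptyset$, and let $\theta_k\in[0,t-a]$ tend to $0$. For every $\varepsilon>0$, the interval $[t-\theta_k,d]$ is $\varepsilon$-good for large $k$. In particular $[t,d]$ is good. The symmetric statement holds for intervals $[c,t+\theta_k]$ with $(c,t)\cap S=\emptyset$.*

*Proof.* Let $J$ be the component containing $(t,d)$. By (R$_J$), for some $\lambda=1+1/j$ the function $\Lambda(s,y(s),\lambda y'(s))$ is finite on a subset of $(t,d)$ of positive measure. Choose a smaller set $\Sigma$ of positive measure on which this function, $y'$, $h(\cdot,y,\lambda y')$ and $g(y,\lambda y')$ are all bounded. By (S$_J$) there is $M'$ such that
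$$\Lambda(s',y(s),\lambda y'(s))\le M'\quad\text{for a.e. }s\in\Sigma\text{ and all }s'\in J\text{ with }|s'-s|\le\varepsilon_*.\tag{3.2}$$

Put
$$Z_k=[t-\theta_k,t]\cup\{s\in(t,d):|y'(s)|>k\},\qquad D_k=\int_{Z_k}\big(\max\{1,|y'|/r\}-1\big)\,ds.$$
Then $|Z_k|\to0$ and $D_k\to0$. For large $k$ the set $Z_k$ is disjoint from $\Sigma$, and there is $\Sigma_k\subseteq\Sigma$ with $(1-1/\lambda)|\Sigma_k|=D_k$. Define $\varphi_k(a)=a$ and
$$\varphi_k'=\max\{1,|y'|/r\}\ \text{ on }Z_k,\qquad \varphi_k'=1/\lambda\ \text{ on }\Sigma_k,\qquad\varphi_k'=1\ \text{ elsewhere}.$$
This map is the identity outside $(t-\theta_k,d)$, and $\|\varphi_k'-1\|_1=2D_k$. Since $\varphi_k(t)\ge t$, it sends $(t,d)$ into itself. The arc $y_k=y\circ\varphi_k^{-1}$ is Lipschitz on $[t-\theta_k,d]$.

We estimate (3.1) on this interval. By (B), the set $Z_k$ contributes at most $M(|Z_k|+D_k)$. By (3.2), $\Sigma_k$ contributes at most $M'|\Sigma_k|$ for large $k$. By (S$_J$), the rest contributes at most
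$$F_{[t,d]}(y)+(2D_k)^\gamma\int_t^dh(s,y,y')\,ds+\|g(y,y')\|_{L^\infty(J)}\int_t^d|\eta(\varphi_k(s))-\eta(s)|\,ds.$$
The last integral tends to $0$, because $\eta$ is bounded and a.e. continuous. Lemma 3.3 gives the convergence of the derivatives. The symmetric statement follows by reversing time. ∎

### 3.3. Proof of Theorem 3.1

Every point of $S\cap(a,b)$ is an endpoint of a component of $\Omega=(a,b)\setminus S$. Hence $S$ is countable and $\Omega$ is dense.

Call $t\in(a,b)$ *clean* if it has a neighbourhood $U$ such that $[c,d]$ is good for all $c<d$ in $U\cap\Omega$. The clean points form an open set, which contains $\Omega$ by Lemma 3.4. If $c,d\in\Omega$ and all points of $[c,d]$ are clean, then $[c,d]$ is good: use compactness and a fine subdivision by points of $\Omega$.

Suppose that some point of $(a,b)$ is not clean. The set of such points is countable and relatively closed, so by Baire's theorem it has an isolated point $t\in S$. Since $t$ is not blocking, one side of $t$, say the right, is locally disjoint from $S$. Choose an open interval $U$ with $t\in U\subseteq(a,b)$ in which all other points are clean and no point of $S$ lies to the right of $t$.

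Let $c<d$ belong to $U\cap\Omega$. If $t\notin(c,d)$, then $[c,d]$ is good. Otherwise choose $\theta_k\to0$ with $t-\theta_k\in\Omega\cap(c,t)$. Each $[c,t-\theta_k]$ is good, and $[t-\theta_k,d]$ is eventually $\varepsilon$-good by Lemma 3.4. So $[c,d]$ is good in this case too, and $t$ is clean. This contradiction shows that $[c,d]$ is good for all $c<d$ in $\Omega$.

It remains to treat the endpoints. If $a\in\Gamma$, then $(a,c)\cap S=\emptyset$ for $c\in\Omega$ near $a$, and $[a,c]$ is good. If $a$ is free, take $c\in\Omega$ near $a$ and put
$$\varphi(s)=c-\int_s^c\max\{1,|y'|/r\}\,d\tau\qquad(a\le s\le c).$$
Since $\varphi(a)\le a$, the arc $z=y\circ\varphi^{-1}$ is defined on $[a,c]$. It takes values in $K$ and satisfies $z(c)=y(c)$ and $z'\in B_r\cap\mathcal V$ a.e. Therefore
$$F_{[a,c]}(z)\le M(c-a),\qquad\|z'-y'\|_{L^1(a,c)}\le r(c-a)+\int_a^c|y'|\,ds,$$
and both bounds tend to $0$ as $c\to a$. Treat $b$ in the same way and concatenate. ∎

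## 4. Speed limits and barriers

In this section $n=1$, $\Delta=\mathcal V=\mathbb R$, and the signal $\sigma$ and the set $\Gamma$ are fixed.

### 4.1. From barriers to Lagrangians

**Definition 4.1.** A *speed limit* is a quadruple $(O,\Pi,r,\varepsilon)$, where $O$ is a bounded open interval, $\Pi\subseteq\{1,\dots,m\}$ and $r,\varepsilon>0$. An arc $y$ *obeys* it if $y'\le r$ a.e. on $\{y\in O,\ \sigma\in\Pi\}$. A nondecreasing arc $z$ *nearly obeys* it if
$$\int_W\mathbf 1_O(z)\,z'\,ds\le r|W|+\varepsilon\qquad\text{for every measurable }W\subseteq\{\sigma\in\Pi\}.$$

**Definition 4.2.** A *barrier* consists of a nondecreasing absolutely continuous arc $y_*$, a family of speed limits, and numbers $x_-<x_+$, such that:

1. for every $R$, only finitely many of the limits have $r\le R$;
2. $y_*$ obeys all the limits;
3. $y_*(a)\le x_-$ and $x_+\le y_*(b)$, with strict inequality at each free endpoint;
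4. no nondecreasing Lipschitz arc $z$ with $z(a)\le x_-$ and $z(b)\ge x_+$ nearly obeys all the limits.

**Proposition 4.3.** *If a barrier exists, there are Tonelli phases for which (1.1) exhibits the Lavrentiev phenomenon, with the values of $y_*$ prescribed on $\Gamma$. If $y_*\in W^{1,p}$ with $1<p<\infty$, they can be chosen with $L_i(y,v)\ge|v|^p$.*

*Proof.* Fix a smooth convex $\psi$ with $(u-1)^+\le\psi(u)\le u^+$. For each limit $\omega=(O,\Pi,r,\varepsilon)$, choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\int_O(1-\chi)\le\varepsilon/3$. Put
$$\theta=\frac{\varepsilon}{3(b-a)},\qquad Q_\omega(y,v)=\frac{3\theta}{\varepsilon}\,\chi(y)\,\psi\Big(\frac{v-r}{\theta}\Big).$$
Then $\chi(y)v\le r+\theta+\frac\varepsilon3Q_\omega(y,v)$. A nondecreasing Lipschitz $z$ satisfies $\int_a^b(\mathbf 1_O-\chi)(z)z'\,ds\le\varepsilon/3$. Consequently $z$ nearly obeys $\omega$ whenever $\int_{\{\sigma\in\Pi\}}Q_\omega(z,z')\,ds\le1$.

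Let $Q_i$ be the sum of the $Q_\omega$ over the limits with $i\in\Pi$. By property 1 the sum is locally finite. Thus $Q_i$ is smooth, nonnegative, convex in $v$, and zero for $v\le0$. By property 2, $Q_{\sigma}(y_*,y_*')=0$ a.e.

Let $z$ be any Lipschitz arc with $z(a)\le x_-$ and $z(b)\ge x_+$, and put $\bar z(s)=\max_{[a,s]}z$. Almost everywhere, either $\bar z'=0$ or $(\bar z,\bar z')=(z,z')$. Property 4 applied to $\bar z$ gives
$$\int_a^bQ_\sigma(z,z')\,ds\ge\int_a^bQ_\sigma(\bar z,\bar z')\,ds>1.\tag{4.1}$$

Next we penalize arcs that avoid the barrier through a free endpoint. Choose a smooth nondecreasing $\rho$ that increases by $1$ on $[y_*(a),x_-]$ if $a$ is free, increases by $1$ on $[x_+,y_*(b)]$ if $b$ is free, and is locally constant elsewhere. Let $R$ be the number of free endpoints. If $z=y_*$ on $\Gamma$, then
$$\rho(z(b))-\rho(z(a))\le\begin{cases}R&\text{always},\\ R-1&\text{if }z(a)>x_-\text{ or }z(b)<x_+,\end{cases}\tag{4.2}$$
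while $\rho(y_*(b))-\rho(y_*(a))=R$.

Finally, choose $1\le R_j\uparrow\infty$ with $\int(y_*'-R_j)^+ds\le2^{-j}$, and put
$$\Theta(v)=\sqrt{1+v^2}+\sum_j\psi(|v|-R_j).$$
If $y_*\in W^{1,p}$, take instead $\Theta(v)=(1+v^2)^{p/2}$. In both cases $\Theta$ is smooth and superlinear, $\Theta''>0$, and $\Theta(y_*')$ is integrable. Choose $\kappa>0$ with $\kappa\int\Theta(y_*')\,ds\le1/2$, and set
$$L_i(y,v)=\kappa\Theta(v)+Q_i(y,v)-\rho'(y)v+C,$$
with $C$ so large that $L_i\ge\kappa\Theta/2$. These are Tonelli phases. By (4.1) and (4.2), every Lipschitz $z$ with $z=y_*$ on $\Gamma$ satisfies
$$F(z)\ge1-R+C(b-a)\ge F(y_*)+\tfrac12.$$
In the case of $W^{1,p}$, multiply all the phases by $2/\kappa$. ∎

### 4.2. Nowhere dense switching sets

Suppose that $t_*\in[a,b)$ is the limit of a strictly decreasing sequence $\tau_k\in S(\sigma)$, $k\ge1$, where $(\tau_k,\tau_k+c_k)$ is a component of $(a,b)\setminus S(\sigma)$. Let $i_k$ be the value of $\sigma$ on this component. Since $\tau_k\in S(\sigma)$, the set $\{\sigma\ne i_k\}$ has positive measure in every left neighbourhood of $\tau_k$. Put $\tau_0=b$ and $w_k=\tau_k-\tau_{k+1}$, so that $c_{k+1}\le w_k$.

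Choose any numbers $0<d_k\le c_k$ for $k\ge1$. Choose a nondecreasing sequence $1\le r_k\to\infty$, $k\ge0$, with
$$\sum_{k\ge1}r_k(w_k+w_{k-1})<\infty.\tag{4.3}$$
This is possible because $\sum w_k<\infty$.

Define $y_*$ on $[t_*,b]$ by $y_*(t_*)=0$ and the following rules.

- For $k\ge0$, $y_*'=r_k$ on $[\tau_{k+1},\tau_k-d_{k+1}/2]$. Let $C_k$ be the interior of the image of this interval.
- For $k\ge1$, on $H_k=[\tau_k-d_{k+1}/2,\tau_k]$ the derivative is a constant multiple of $\mathbf 1_{\{\sigma\ne i_k\}}$, with integral $2r_kd_k$. Let $G_k$ be the interior of $y_*(H_k)$.
- On $[b-d_1/2,b]$, $y_*'=1$.

By (4.3), $y_*$ is absolutely continuous. It obeys the limits
$$\big(C_k,\{1,\dots,m\},r_k,r_kd_{k+1}/4\big)\quad(k\ge0),\qquad\big(G_k,\{i_k\},r_k,r_kd_k/2\big)\quad(k\ge1).\tag{4.4}$$
Put $x_+=\sup C_0$, so that $0<x_+<y_*(b)$.

**Lemma 4.4.** *If a nondecreasing Lipschitz arc $z$ nearly obeys the limits (4.4) and $z(t_*)\le0$, then $z(b)<x_+$.*

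*Proof.* Consider the statement that $z$ is late by at least $d_k$ at the $k$-th stage:
$$z(\tau_k+d_k)\le y_*(\tau_k).\tag{$P_k$}$$
Since $d_{j+1}\le w_j$ and $r_j\ge r_k$ for $j\ge k$,
$$y_*(\tau_k)\ge\tfrac12r_k(\tau_k-t_*)+2r_kd_k\ge\tfrac12r_k(\tau_k+d_k-t_*).$$
Thus $(P_k)$ holds as soon as $r_k\ge2\|z'\|_\infty$.

Assume $(P_{k+1})$ for some $k\ge0$, that is, $z(\tau_{k+1}+d_{k+1})\le\inf C_k$. During $[\tau_{k+1}+d_{k+1},\tau_k]$, the length that $z$ covers in $C_k$ is at most
$$r_k(w_k-d_{k+1})+r_kd_{k+1}/4<r_k(w_k-d_{k+1}/2)=|C_k|.$$
Hence
$$z(\tau_k)<\sup C_k.\tag{4.5}$$

If $k\ge1$, then $\sup C_k=\inf G_k$, and $\sigma=i_k$ a.e. on $[\tau_k,\tau_k+d_k]$. During this interval $z$ covers at most $\frac32r_kd_k<|G_k|$ in $G_k$. This proves $(P_k)$.

Downward induction gives $(P_1)$, and (4.5) for $k=0$ is the conclusion. ∎

**Proposition 4.5.** *If $S(\sigma)$ is nowhere dense and $(S(\sigma),\Gamma)$ has a blocking time $t_*$, then a barrier exists.*

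*Proof.* Suppose that $t_*<b$. Then $S(\sigma)$ accumulates at $t_*$ from the right. Between any two of its points lies a component of its complement, so a sequence $(\tau_k)$ as above exists. We obtain $y_*$ on $[t_*,b]$, limits located in $(0,+\infty)$, and a number $x_+$.

If $t_*>a$, apply the same construction after the reflection $(s,y)\mapsto(-s,-y)$. It gives $y_*$ on $[a,t_*]$ with $y_*(t_*)=0$, limits located in $(-\infty,0)$, and a number $x_-\in(y_*(a),0)$. For nondecreasing Lipschitz arcs that nearly obey these limits, $z(t_*)\ge0$ implies $z(a)>x_-$.

If $t_*=a$, then $a\in\Gamma$ and we put $x_-=0$. If $t_*=b$, then $b\in\Gamma$ and we put $x_+=0$. Properties 1–3 of a barrier are clear. Property 4 follows from Lemma 4.4 when $t_*=a$, and from its reflection when $t_*=b$. For interior $t_*$ it follows from the two together, since $z(t_*)\le0$ or $z(t_*)\ge0$. ∎

### 4.3. Switching sets with interior points

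There may now be no interval on which $\sigma$ is a.e. constant, and we need another mechanism. We make $y_*$ alternate between the phases much more often than a slower arc can.

The set $S(\sigma)$ is the finite union of the switching sets of the functions $\mathbf 1_{\{\sigma=i\}}$. If it has interior points, so does one of these closed sets. Fix the corresponding $i$ and put
$$\Pi_1=\{i\},\qquad\Pi_0=\{1,\dots,m\}\setminus\{i\},\qquad E_e=\{\sigma\in\Pi_e\}\quad(e=0,1).$$
There is a compact interval $I_*\subset(a,b)$ in which every subinterval meets both $E_0$ and $E_1$ in positive measure. All intervals in this subsection are nondegenerate.

A nondecreasing arc $z$ *crosses* a compact interval $X$ if $z(a)\le\min X$ and $z(b)\ge\max X$. Its *crossing time* is $T_z(X)=|\{z\in\operatorname{int}X\}|$.

**Lemma 4.6.** *Let $I\subseteq I_*$ and $X\subset\mathbb R$ be compact intervals, and let $k\ge1$ be an integer. There exist*

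- *a subdivision of $X$ into consecutive intervals $G_1,X_1,\dots,G_l,X_l$ of equal length,*
- *a subdivision of $I$ into consecutive intervals $H_1,I_1,\dots,H_l,I_l$,*
- *labels $e_j\in\{0,1\}$ and numbers $q\ge k$, $\varepsilon>0$,*

*with the following properties.*

1. *For every $j$, $q\,|H_j\cap E_{e_j}|\ge|G_j|$.*
2. *Let $z$ be a nondecreasing Lipschitz arc that crosses $X$ and nearly obeys the limits*
$$(\operatorname{int}G_j,\Pi_{e_j},q,\varepsilon),\qquad(\operatorname{int}G_j,\Pi_{1-e_j},k,\varepsilon)\qquad(1\le j\le l).\tag{4.6}$$
*If $T_z(X_j)\ge\dfrac{|X_j|}{16(k+1)}$ for all $j$, then $T_z(X)\ge\dfrac{|X|}{16k}$.*

*Proof.* Put $\lambda=|X|$ and $\kappa=1/(16(k+1))$. The order of the following choices matters.

*Step 1.* Choose a step function $f:[a,b]\to\{0,1\}$ such that $B=\{f\ne\mathbf 1_{E_1}\}$ has measure less than $\kappa\lambda/128$. Choose $N\ge1$ such that $f$ has at most $N/2$ discontinuities.

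Divide $X$ into $2N$ equal intervals, called *letters*, labelled alternately $0$ and $1$. Divide $I$ into $2N$ equal intervals and assign them to the letters in order. There is $\mu>0$ such that the time interval of each letter with label $e$ meets $E_e$ in measure at least $\mu$. Put $q=\max\{k,\lambda/(2N\mu)\}$.

*Step 2.* Cover $B$ by an open set of measure less than $\kappa\lambda/128$. Keeping finitely many of its components, we obtain a union $U$ of $N'$ disjoint intervals with
$$2|U|/\kappa\le\lambda/64,\qquad q\,|B\setminus U|\le\lambda/64.$$

*Step 3.* Choose an integer $\nu\ge1$ such that $w=\lambda/(4N\nu)$ satisfies $3N'w\le\lambda/64$. Divide each letter into $2\nu$ intervals of length $w$. These are alternately the $G_j$ and the $X_j$, and $e_j$ is the label of the letter containing $G_j$.

Divide the time interval of a letter with label $e$ into $2\nu$ intervals carrying equal portions of the measure of $E_e$. These are alternately the $H_j$ and the $I_j$. Since $q\mu/(2\nu)\ge w$, Claim 1 holds. Here $l=2N\nu$, and we put $\varepsilon=\lambda/(128\,l)$.

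*Step 4: proof of Claim 2.* Group the letters into $N$ consecutive pairs. The sets of times at which $z$ lies in the interiors of these pairs are disjoint open intervals. On at least $N/2$ of them $f$ is constant. In each corresponding pair, select the letter whose label differs from that constant.

Let $Y$ be the union of the interiors of the $G_j$ contained in the selected letters, and put $W=\{z\in Y\}$. Then $|W|\le T_z(X)$ and
$$\int_Wz'\,ds=|Y|\ge\frac N2\cdot\frac{\lambda}{4N}=\frac\lambda8.$$
We cover $W$ by three sets.

If $s\in W\setminus B$ and $z(s)\in G_j$, then $\sigma(s)\in\Pi_{1-e_j}$. Apply the second limit in (4.6) on the disjoint sets $\{z\in\operatorname{int}G_j\}\cap(W\setminus B)$ and sum over $j$. This gives
$$\int_{W\setminus B}z'\,ds\le k\,T_z(X)+l\varepsilon.$$

If $s\in W\cap B$ and $z(s)\in G_j$, then $\sigma(s)\in\Pi_{e_j}$. In the same way, the first limit gives
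$$\int_{(W\cap B)\setminus U}z'\,ds\le q\,|B\setminus U|+l\varepsilon.$$

During a component $U'$ of $U$, the arc $z$ traverses at most $|U'|/(\kappa w)$ of the $X_j$ completely. A subinterval of $X$ containing exactly $j_0$ of the $X_j$ has length at most $(2j_0+3)w$. Therefore
$$\int_{W\cap U}z'\,ds\le2|U|/\kappa+3N'w.$$

Adding the three estimates yields $\lambda/8\le k\,T_z(X)+4\lambda/64$, which is Claim 2. ∎

**Proposition 4.7.** *If $S(\sigma)$ has an interior point, then a barrier exists, for every $\Gamma$.*

*Proof.* Put $X_*=[0,17(b-a)]$ and call $(I_*,X_*)$ the block of generation $1$. Apply Lemma 4.6 with parameter $k$ to each block of generation $k$. The resulting pairs $(I_j,X_j)$ are the blocks of generation $k+1$. Collect all the limits (4.6). Each generation contributes finitely many, and those of generation $k$ have thresholds at least $k$. Thus property 1 of a barrier holds.

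Consider the triples $(G,H,e)$ produced in all generations. The intervals $G$ have disjoint interiors, so do the intervals $H$, and the two families are ordered in the same way. The $G$ fill $X_*$ up to a null set, because the blocks of generation $k$ have total length $2^{1-k}|X_*|$ in space.

Define $y_*(\min I_*)=0$ and
$$y_*'=\frac{|G|}{|H\cap E_e|}\,\mathbf 1_{E_e}\quad\text{on each }H.$$
Put $y_*'=0$ on the rest of $I_*$ and $y_*'=1$ outside $I_*$. This derivative is integrable, and $y_*$ maps each $H$ onto the corresponding $G$. By Claim 1 of Lemma 4.6, $y_*$ obeys all the limits. With $x_-=0$ and $x_+=\max X_*$, both inequalities in property 3 are strict.

Suppose that a nondecreasing Lipschitz arc $z$ crosses $X_*$ and nearly obeys all the limits. Choose $k$ with $\|z'\|_\infty\le16k$. Every block $(I,X)$ of generation $k$ satisfies $T_z(X)\ge|X|/(16k)$. Claim 2 and downward induction on the generation give
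$$T_z(X_*)\ge|X_*|/16>b-a,$$
which is impossible. This proves property 4. ∎

## 5. The signals that produce the Lavrentiev phenomenon

### 5.1. The characterization

**Theorem 5.1.** *Let $\sigma:[a,b]\to\{1,\dots,m\}$ be Borel and let $\Gamma\subseteq\{a,b\}$. The following are equivalent.*

1. *$(S(\sigma),\Gamma)$ has no blocking time.*
2. *For all $n$, $\Delta$, $\mathcal V$ and all Borel phases $L_i:\mathbb R^n\times\mathbb R^n\to[0,+\infty)$ that are bounded on bounded sets, the Lagrangian (1.1) has no gap at any admissible arc of finite energy.*
3. *For $n=1$, $\Delta=\mathcal V=\mathbb R$ and all Tonelli phases, the Lagrangian (1.1) does not exhibit the Lavrentiev phenomenon.*

*Proof.* Assume 1. Phases as in 2 satisfy (B) and (R$_J$). They satisfy (S$_J$) with $h=g=\eta=0$ once $\sigma$ is taken constant on each component $J$. Theorem 3.1 gives 2, and 2 clearly implies 3.

If 1 fails, there is a barrier: by Proposition 4.5 if $S(\sigma)$ is nowhere dense, and by Proposition 4.7 otherwise. Proposition 4.3 then shows that 3 fails. ∎

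**Example 5.2.** Consider two phases, and nonnegative Borel Lagrangians bounded on bounded sets.

- Switching times that increase to an interior time $t_*$ never produce a gap. Neither do switching times that decrease to $t_*$. The two sequences together produce the phenomenon for suitable Tonelli phases, even with both endpoints free.
- Switching times that increase to $b$ can produce the phenomenon exactly when $b$ is prescribed.
- If $b$ is free, a well-ordered switching set never produces a gap, whatever its order type.
- Every signal with an uncountable switching set produces the phenomenon for suitable Tonelli phases.

### 5.2. Phases with a prescribed growth

The growth of the phases in Theorem 5.1 is adapted to the signal. If it is prescribed, each switch can amplify a delay only by a limited amount, and the speed of accumulation becomes relevant.

Let $b=\tau_0>\tau_1>\tau_2>\cdots$ converge to $a$. Let $\sigma$ be constant on each $(\tau_k,\tau_{k-1})$, with different values on adjacent intervals. Assume that $a\in\Gamma$, so that $a$ is blocking. Fix $1<p<\infty$ and put $p'=p/(p-1)$.

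**Theorem 5.3.** *For such a signal the following hold.*

1. *If $\inf_{k\ge1}(\tau_{k-1}-\tau_k)^{1/(p')^k}>0$, the Lavrentiev phenomenon occurs for some Tonelli phases with $L_i(y,v)\ge|v|^p$.*
2. *If $\inf_{k\ge1}(\tau_k-a)^{1/(p')^k}=0$, then for all $n,\Delta,\mathcal V$ and all nonnegative Borel phases that are bounded on bounded sets, there is no gap at any admissible $y\in W^{1,p}$ of finite energy. In particular the phenomenon does not occur if these phases satisfy $L_i(y,v)\ge|v|^p$.*

*Proof.* 1. Choose $c\in(0,1)$ with $\tau_{k-1}-\tau_k\ge c^{(p')^k}$ for all $k\ge1$. Use the construction of Section 4.2 with $t_*=a$ and
$$d_k=c^{(p')^k}e^{-k}.$$
Let $r_k\to\infty$ so slowly that $\sum_{k\ge1}r_k^p(w_k+w_{k-1}+e^{-k})<\infty$.

Here $\sigma\ne i_k$ a.e. on $H_k$, so $y_*'=4r_kd_k/d_{k+1}$ a.e. there. Since $(p-1)p'=p$,
$$\int_{H_k}|y_*'|^p\,ds=\tfrac12(4r_k)^p\,d_k^p\,d_{k+1}^{1-p}=\tfrac12(4r_k)^pe^{p-1-k}.$$
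The rest of $[\tau_{k+1},\tau_k]$ contributes at most $r_k^pw_k$. Hence $y_*\in W^{1,p}$. By Lemma 4.4 we have a barrier with $x_-=0$, and Proposition 4.3 applies.

2. Put $A=\|y'\|_p$. Hölder's inequality gives, for every measurable $Z$,
$$\int_Z\big(\max\{1,|y'|\}-1\big)\,ds\le A|Z|^{1/p'}.\tag{5.1}$$
For a given $k$, define
$$\delta_k=\tau_k-a,\qquad\delta_{j-1}=(2+A)\,\delta_j^{1/p'}\quad(j=k,\dots,1).$$
Since $\sum_{j\ge0}(p')^{-j}=p$, we have $\delta_0\le(2+A)^p(\tau_k-a)^{1/(p')^k}$. Thus $\delta_0\to0$ along a sequence of values of $k$, to which we restrict.

Once $\delta_0\le1$, all the $\delta_j$ are at most $1$. Therefore
$$\delta_{j-1}\ge2\delta_j,\qquad\delta_{j-1}\ge\delta_j+A\delta_j^{1/p'}.\tag{5.2}$$

We slow down near $a$ and just before each remaining switch. Put
$$Z_k=[a,\tau_k],\qquad Z_j=[\tau_{j+1},\tau_j]\cap[\tau_j-\delta_j,\tau_j]\quad(1\le j<k),\qquad Z=\bigcup_{j=1}^kZ_j.$$
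By (5.2), $|Z|\le\delta_0$. On $[a,\tau_1]$ define $\varphi(a)=a$, with $\varphi'=\max\{1,|y'|\}$ on $Z$ and $\varphi'=1$ elsewhere. Downward induction using (5.1) and (5.2) gives
$$0\le\varphi(\tau_j)-\tau_j\le\delta_{j-1}\qquad(1\le j\le k).$$
If $1\le j<k$ and $s\in(\tau_{j+1},\tau_j)\setminus Z_j$, then $s\le\varphi(s)\le s+\delta_j<\tau_j$. So $\sigma(\varphi(s))=\sigma(s)$.

Fix a set $\Sigma\subseteq(\tau_1,b)$ of positive measure on which $y'$ is bounded. For small $\delta_0$, choose $\Sigma'\subseteq\Sigma$ of measure $2(\varphi(\tau_1)-\tau_1)\le2\delta_0$. Extend $\varphi$ by $\varphi'=1/2$ on $\Sigma'$ and $\varphi'=1$ on the rest of $(\tau_1,b)$. Then $\varphi(b)=b$, the interval $(\tau_1,b)$ is mapped into itself, and $\|\varphi'-1\|_1\le2\delta_0$.

Let $\tilde y=y\circ\varphi^{-1}$. Outside $Z\cup\Sigma'$, the integrand in (3.1) is the original one. On $Z\cup\Sigma'$ the new velocities are bounded independently of $k$, and $|\varphi(Z\cup\Sigma')|\le3\delta_0$. Hence
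$$F(\tilde y)\le F(y)+C\delta_0$$
with $C$ independent of $k$. By Lemma 3.3, $\tilde y\to y$ in $W^{1,1}$.

Finally, $\tilde y$ is Lipschitz on $[a,\tau_k]$, and there are only finitely many switches in $[\tau_k,b]$. Apply Theorem 3.1 to $\tilde y$ on $[\tau_k,b]$, with both endpoints prescribed, and take a diagonal sequence. ∎

**Corollary 5.4.** *Assume in addition that $\tau_{k+1}-a\le\theta(\tau_k-a)$ for some $\theta<1$ and all $k\ge1$. The phenomenon occurs for some Borel phases that are bounded on bounded sets and satisfy $L_i(y,v)\ge|v|^p$ if and only if*
$$\sup_{k\ge1}\ \Big(\frac{p-1}{p}\Big)^k\log\frac1{\tau_k-a}<+\infty.$$
*In that case the phases can be taken to be Tonelli phases. For $[a,b]=[0,1]$ and $\tau_k=\exp(-\beta^k)$, $k\ge1$, with $\beta>1$, the condition is $\beta\le p/(p-1)$.*

*Proof.* If the supremum is infinite, Claim 2 of Theorem 5.3 applies. If it is finite, Claim 1 applies, because $\tau_{k-1}-\tau_k\ge(1-\theta)(\tau_k-a)$ for $k\ge2$. ∎

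**Remark 5.5.** For sequences that do not decrease geometrically, the two conditions of Theorem 5.3 need not be complementary. We do not have a characterization of all signals under a prescribed growth.
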